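# Sharp Limits of the Deterministic Loss Model for CUBIC-like Window Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how well the deterministic periodic loss model predicts throughput under independent random losses when the cubic in TCP CUBIC is replaced by another growth function. We consider a single connection with constant round trip time (RTT), a fixed decrease factor and real-valued, unbounded windows. The growth function $g$ is odd and increasing, is convex on the positive axis, and eventually grows by at most a constant factor per RTT. We show that the two models agree up to a constant factor, as the drop rate $p$ tends to $0$, if and only if $g(2t)=O(g(t))$. In general, the ratio of the random loss throughput to the deterministic one is at least a constant and at most $O(\sqrt{K/\log K})$, where $K$ is the number of RTTs between deterministic losses. This upper bound is attained. We construct a $g$ for which, along a sequence of drop rates, the deterministic model asymptotically gives the CUBIC formula, of order $p^{-3/4}$, while the mean window under random losses has order $p^{-7/8}/\sqrt{\log(1/p)}$. For superpolynomial $g$ satisfying two monotonicity conditions, we obtain the exact asymptotics and a Pareto limit law for the window. For an uncapped idealization of BIC, the ratio is asymptotic to $\log\log(1/p)$.

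## 1 Introduction

Loss-based TCP congestion control algorithms are designed and compared through their response functions, which give the mean window size in terms of the drop rate $p$. A response function is usually computed by assuming that exactly $1/p$ packets are sent between consecutive losses. This was done for Reno [1], BIC [2] and CUBIC [3], and the CUBIC standard [4] uses the same calculation. Real losses are not periodic, so it matters whether the calculation gives at least the right order of magnitude when losses are random.

We begin with earlier work on algorithms whose increase depends only on the current window. In [5], the authors obtain the small-$p$ limit of Additive Increase Multiplicative Decrease (AIMD) under independent losses. In [6], limit theorems are proved for power-law increase and decrease rules. In [7], the throughput of AIMD is computed for stationary loss processes, and in [8] constant and random inter-loss times are compared for more general controls. For TCP Compound, [9] observes that the periodic calculation underestimates the mean window, and [10] derives a scaling limit.

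BIC and CUBIC also remember the window at the last loss. Their growth is concave below this level and convex above it, and [11] argues for such profiles using convex ordering. The work closest to ours is that of Poojary and Sharma [12]. They show that the deterministic model of CUBIC converges to its periodic orbit. They then scale the random loss process by the size of this orbit and obtain a limiting Markov chain. Simulating this chain gives the mean window $1.3004(R/p)^{3/4}$ for RTT $R$, against $1.0538(R/p)^{3/4}$ in the deterministic model. In [5], [10] and [12], randomness thus changes only a constant. We know of no earlier result that identifies the concave-convex profiles for which this is so, or that bounds the discrepancy for the others.

In this paper, we answer both questions for the window rule of [12] with a general *admissible* growth function $g$, as defined in Section 2. Let $\rho(p)$ be the ratio of the mean window under random losses to that under deterministic losses. Let $K_p$ be the deterministic period, in RTTs. The deterministic model converges to its periodic orbit for every admissible $g$ (Proposition 1), but it need not give the right scaling. For small $p$ we prove the following.

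- The ratio $\rho(p)$ is bounded away from zero. It is bounded above if and only if $g(2t)=O(g(t))$ (Proposition 2).
- We always have $\rho(p)=O(\sqrt{K_p/\log K_p})$, and there are admissible functions that attain this order along a sequence of drop rates (Propositions 3 and 4). In particular, the largest possible error in the exponent of $p$ is $1/4$, as a supremum over $g$.
- If $g'/g$ is nonincreasing and $D(t)=tg'(t)/g(t)$ increases to infinity, then $\rho(p)\sim\log D(K_p)$. The scaled window converges to a Pareto law of index $2$, whatever the decrease factor (Proposition 5).

Our main tool is the classical balance between upcrossings and downcrossings of a level [13]. To identify the Pareto law, we also use the Choquet–Deny argument, as presented in [14, Section XI.9].

The rest of the paper is arranged as follows. Section 2 gives the system model, and Section 3 treats deterministic losses. Section 4 sets up the random loss model and proves the basic estimates. Section 5 contains the main results, which Section 6 applies to particular growth functions. We conclude in Section 7.

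## 2 System model for CUBIC-like window growth

We consider one connection with constant RTT and measure time in RTTs. Fix a decrease factor $\beta\in(0,1)$ and write $b=1-\beta$. Suppose a loss occurs at time $0$, when the window is $x$. Until the next loss, the window is
$$
w(t,x)=x+g(t-K(x)),\qquad K(x)=g^{-1}(\beta x). \tag{1}
$$
It starts at $bx$ and returns to $x$ at time $K(x)$.

We call $g:\mathbb R\to\mathbb R$ *admissible* if it is odd, continuous, strictly increasing and convex on $[0,\infty)$, and if there are constants $a>1$ and $t_0>0$ such that
$$
g(t+1)\le a\,g(t)\qquad\text{for } t\ge t_0. \tag{2}
$$
Condition (2) allows growth as fast as slow start. Three examples are:

- $g(t)=t$, which is AIMD.
- $g(t)=C(Rt)^3$, which is CUBIC as modelled in [12].
- $g(t)=2^t-1$ for $t\ge0$. The distance to the old maximum roughly halves in each RTT, and the excess over it then roughly doubles. This idealizes the binary search and probing phases of BIC [2], with no cap on the increment.

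As in the analysis in [12], there is no maximum window, Reno mode or fast convergence. We do not round windows to integers or impose a minimum window.

Let $G(t)=\int_0^t g$. Convexity gives $G(t)\le tg(t)/2$. For $t\ge t_0+1$, we have $g(t)\le ag(t-1)\le aG(t)$. Hence, summing over integers $i$,
$$
\sum_{0\le i\le t}g(t-i)\le g(t)+G(t)\le(1+a)G(t). \tag{3}
$$

We write $U\lesssim V$ if $U\le cV$, where $c$ depends only on $\beta$ and $a$ unless stated otherwise. We write $U\asymp V$ if also $V\lesssim U$. Logarithms are natural unless a base is shown.

## 3 Fluid model with deterministic losses

In the deterministic model of [3] and [12], the window follows (1) in continuous time, and a loss occurs after every $1/p$ packets. The number of packets sent before the window returns to $x$ is
$$
A(x)=\int_0^{K(x)}(x-g(s))\,ds=xK(x)-G(K(x)).
$$
The function $A$ increases strictly and continuously from $0$ to $\infty$, and $xK(x)/2\le A(x)\le xK(x)$. Define $x_p$, $K_p$ and $W_{\rm det}(p)$ by
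$$
A(x_p)=\frac1p,\qquad K_p=K(x_p),\qquad W_{\rm det}(p)=\frac1{pK_p}.
$$
Then
$$
1\le p\,x_pK_p\le2. \tag{4}
$$
As $p\to0$, we have $K_p\to\infty$. Also $K_p=O(p^{-1/2})$, because $\beta x_p=g(K_p)\ge g(1)K_p$ when $K_p\ge1$.

The next result extends Proposition 1 of [12]. As there, the main point is that an orbit above the fixed point cannot jump below it.

**Proposition 1.** *Let $g$ be admissible and $p\in(0,1)$. From any initial window $x>0$, the window at loss epochs in the deterministic model converges to $x_p$. The time average of the window converges to $W_{\rm det}(p)$.*

*Proof.* Let $\Phi(x)$ be the window at the next loss. The map $\Phi$ is continuous. The difference $\Phi(x)-x$ has the sign of $1/p-A(x)$, which is the sign of $x_p-x$.

Let $x>x_p$. If $bx\ge x_p$, then $\Phi(x)\ge x_p$. Otherwise, the number of packets sent before the window reaches $x_p$ is
$$
\int_{bx}^{x_p}v\,(g^{-1})'(x-v)\,dv\le\int_{bx_p}^{x_p}v\,(g^{-1})'(x_p-v)\,dv=A(x_p)=\frac1p,
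$$
since $g^{-1}$ is concave on $[0,\infty)$. So in both cases $x_p\le\Phi(x)<x$.

Every orbit is therefore bounded and eventually monotone, and its limit is the unique fixed point $x_p$. The times between losses then converge to $K_p$, and each such interval carries $1/p$ packets. ∎

## 4 Model with random losses

Now let packets be dropped independently with probability $p$. As in [12], an RTT with window $w$ is free of losses with probability $(1-p)^w=e^{-qw}$, where $q=-\log(1-p)$.

After a loss at window $x$, the windows in successive RTTs are $w_j=w(j,x)$, $j=0,1,\dots$. Let $\theta$ be exponential with rate $q$. The next loss occurs in RTT number $J$, at window $X'$, where
$$
J=\min\{j\ge0:\ w_0+\dots+w_j\ge\theta\},\qquad X'=w_J.
$$
We call these $J+1$ RTTs a *cycle*. Independent copies of $\theta$ make the windows at loss epochs a Markov chain on $[0,\infty)$.

We write $\mathbb P_x$ for the law of a cycle started from $x$. We write $\mathbb P$ when the starting point $X$ has a stationary distribution, which exists by Lemma 1 below. Uniqueness is not needed, since all our results hold for any choice of stationary distribution at each $p$. The stationary window $W(p)$ in a typical RTT is given by the Palm formula
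$$
\mathbb E[f(W(p))]=\frac{\mathbb E\sum_{j=0}^Jf(w_j)}{\mathbb E[J+1]}. \tag{5}
$$
The quantity we study is
$$
\rho(p)=\frac{\mathbb E[W(p)]}{W_{\rm det}(p)}.
$$

We call $p$ *small* if $p\le1/2$, $K_p\ge t_0+1$, and $K_p$ exceeds a sufficiently large constant depending only on $\beta$ and $a$. From now on $p$ is small. Then $p\le q\le2p$, and (4) gives
$$
1\le q\,x_pK_p\le4. \tag{6}
$$
Since $w_j\ge bx$, we have
$$
\mathbb P_x(J\ge t)\le e^{-bqxt}\qquad(t\ge0). \tag{7}
$$
The event $X'>x$ is the event $J>K(x)$. Hence
$$
\mathbb P_x(X'>x)\le e^{-bqxK_p}\le e^{-bx/x_p}\qquad(x\ge x_p). \tag{8}
$$

The first lemma reduces the order of $\rho(p)$ to a single expectation. Let
$$
\varphi(x)=\min(1,x_p/x),\qquad S=\mathbb E[\varphi(X)].
$$

**Lemma 1.** *Let $g$ be admissible and $p$ small.*

*(a) The chain has a stationary distribution, and every stationary distribution satisfies $\mathbb E[qX]\lesssim1$.*

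*(b) For all $x,s\ge0$, we have $\mathbb P_x(J>(s+3)K_p)\le e^{-\beta bs}$.*

*(c) We have $S\gtrsim1/K_p$ and $\rho(p)\asymp1/S$.*

*Proof.* (a) If $j-K(x)\ge t_0$, then $w_{j+1}\le aw_j$ by (2). Otherwise,
$$
w_{j+1}\le x+g(t_0+1)\le w_j/b+x_p.
$$
Moreover $x_p\le4/q$, and $w_{J-1}<\theta$ when $J\ge1$. With $a'=\max(a,1/b)$, it follows that
$$
X'\le bx+a'\theta+4/q.
$$
By iteration, the $n$th state satisfies $X_n\le b^nX_0+U_n$, where $U_n\ge0$ and $\mathbb E[qU_n]\le(a'+4)/\beta$. So the laws of $X_n$ are tight.

The chain is Feller, because $w_j$ and $\mathbb P_x(J=j)$ are continuous in $x$. Hence any weak limit point of the Cesàro averages of these laws is stationary. For a stationary $X_0$, let $n\to\infty$ and then $M\to\infty$ in $\mathbb E[\min(qX_n,M)]$. This gives $\mathbb E[qX]\le(a'+4)/\beta$.

(b) Let $j\ge2K_p$. If $x\ge x_p$, then $w_j\ge bx_p$. If $x<x_p$, then $w_j\ge g(K_p)=\beta x_p$. The interval $[2K_p,(s+3)K_p]$ contains at least $sK_p$ integers, so the bound follows from (6).

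(c) We have $\theta\le\sum_{j\le J}w_j\le\theta+X'$. By stationarity,
$$
1\le q\,\mathbb E\sum_{j=0}^Jw_j\le1+\mathbb E[qX]\lesssim1. \tag{9}
$$
Let $\tau(x)=\mathbb E_x[J+1]$. Part (b) and (7) give
$$
\tau(x)\lesssim K_p,\qquad \tau(x)\le1+\frac1{bqx}. \tag{10}
$$
Thus $\tau(x)\lesssim1+K_p\varphi(x)$. For $j\le K_p$, we have $w_j\le2\max(x,x_p)=2x_p/\varphi(x)$. Therefore
$$
\tau(x)\ge\sum_{0\le n\le K_p\varphi(x)}\mathbb P_x(J\ge n)\ge e^{-8}K_p\varphi(x).
$$
By Jensen's inequality,
$$
S\ge\mathbb E\Big[\frac{x_p}{x_p+X}\Big]\ge\frac{x_p}{x_p+\mathbb E[X]}. \tag{11}
$$
By (a) and (6), this is $\gtrsim qx_p\ge1/K_p$. Hence $\mathbb E[J+1]\asymp K_pS$. The claim now follows from (5) and (9). ∎

We next define the mean decrease in a cycle and the crossing rate of a level $z$:
$$
\Delta(x)=\mathbb E_x[(x-X')^+]=\mathbb E_x\big[g\big((K(x)-J)^+\big)\big],
$$
$$
F(z)=\mathbb P(X'\le z<X)=\mathbb P(X\le z<X').
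$$
The two expressions for $F$ agree because $X$ and $X'$ have the same law. For the same reason, $\mathbb E[\Delta(X)]=\mathbb E[(X'-X)^+]$. We will often use that $X'\ge bX$.

**Lemma 2.** *Let $g$ be admissible and $p$ small.*

*(a) The function $\Delta$ is nondecreasing, and $\Delta(x)\gtrsim x\min(1,qx)$. For $x\ge x_p$, we have $\Delta(x)\lesssim qx\,G(K(x))$.*

*(b) For every $u>0$,*
$$
u\,\mathbb E\big[\Delta(X)/X^2;\ X\ge u/b\big]\le\mathbb P\big(X'>\max(X,u)\big).
$$

*(c) Let $M\ge1$. Suppose $v$ satisfies $\beta bv\ge2Mx_p$, $K(v)\le2K_p$ and $qG(K(v))\le12$. Then*
$$
\mathbb P(X\le Mx_p)\lesssim e^{20M}\,\Delta(v)/v.
$$

*Proof.* (a) Let $x<\tilde x$ and $j\le K(x)$. By convexity,
$$
w(j,x)=bx+g(K(x))-g(K(x)-j)\le w(j,\tilde x).
$$
Use the same $\theta$ for both starting points. Then $\tilde J\le J$ whenever $J\le K(x)$. So $(K(\tilde x)-\tilde J)^+\ge(K(x)-J)^+$, which proves monotonicity.

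The event $J=0$ gives $\Delta(x)\ge\beta x(1-e^{-bqx})$. For the upper bound, use (3) and the fact that $\mathbb P_x(J=j)\le qx$ for $j\le K(x)$.

(b) Let $\psi(x)=\min(1,u/x)$. By stationarity,
$$
\mathbb E[(\psi(X')-\psi(X))^+]=\mathbb E[(\psi(X)-\psi(X'))^+]\le\mathbb P(X'>\max(X,u)).
$$
If $X\ge u/b$, then $X'\ge u$. In that case $(\psi(X')-\psi(X))^+\ge u(X-X')^+/X^2$.

(c) Put $z_0=\beta bv$, and let $x\le Mx_p\le z_0/2$. If $J>K(x)+K(v)$, then $X'>\beta v\ge z_0$. By (3),
$$
\sum_{j\le K(x)+K(v)}w_j\le5Mx_pK_p+(1+a)G(K(v)).
$$
So this event has probability at least $e^{-20M-12(1+a)}$. Counting upcrossings, we get
$$
F(z)\gtrsim e^{-20M}\,\mathbb P(X\le Mx_p)\qquad\text{for } z\in[z_0/2,z_0].
$$
A downcrossing of such a level must start from $X\le v$. Hence, by (a),
$$
\int_{z_0/2}^{z_0}F(z)\,dz\le\mathbb E[\Delta(X);X\le v]\le\Delta(v).
$$
The last two displays give the claim. ∎

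Dividing $g$, $\theta$ and all windows by a constant, and multiplying $q$ by it, leaves $J$ and all times unchanged. It also preserves (6)–(11) and both lemmas. We may therefore choose the unit in which windows are measured.

## 5 Asymptotic Bounds and Approximations

In Section 5.1, we characterize the growth functions for which $\rho$ stays bounded. In Section 5.2, we find how large it can be. In Section 5.3, we compute its asymptotics for regular, rapidly growing $g$.

### 5.1 Validity of the deterministic scaling

We call $g$ *doubling* if $\limsup_{t\to\infty}g(2t)/g(t)<\infty$.

**Proposition 2.** *For every admissible $g$, we have $\liminf_{p\to0}\rho(p)>0$. Moreover, $\limsup_{p\to0}\rho(p)<\infty$ if and only if $g$ is doubling.*

*Proof.* The first claim follows from Lemma 1(c), since $S\le1$.

**Sufficiency.** Here the implied constants may depend on $g$. Choose $d$ such that $g(2t)\le2^dg(t)$ for all $t\ge1/2$. For $x\ge x_p$, (6) and (7) give $\mathbb P_x(J\le K(x)/2)\ge1-e^{-b/2}$. Hence
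$$
\Delta(x)\gtrsim g(K(x)/2)\gtrsim x\qquad(x\ge x_p).
$$
For every $x$, Lemma 1(b) gives
$$
\mathbb E_x[(X'-x)^+]\le\mathbb E_x[g(J)]\le2^dg(K_p)\,\mathbb E_x[(1+J/K_p)^d]\lesssim x_p.
$$
Since $\mathbb E[\Delta(X)]=\mathbb E[(X'-X)^+]$, we get $\mathbb E[X]\lesssim x_p$. Then $S\gtrsim1$ by (11), and so $\rho(p)\lesssim1$.

**Necessity.** Suppose that $tg(t)/G(t)\le d$ for all $t\ge1$. Integrating gives $G(4t)\le4^dG(t)$. Then $g(2t)\le G(4t)/(2t)\le4^dg(t)$, so $g$ is doubling.

Thus, if $g$ is not doubling, there is a sequence $t\to\infty$ along which $d_t=tg(t)/G(t)\to\infty$. Along this sequence, take
$$
p=\frac1{\sqrt{d_t}\,G(t)},\qquad v=\frac{g(t)}\beta .
$$
Then $p\to0$ and $K(v)=t$. Eventually,
$$
A\Big(\frac{g(t/2)}{\beta}\Big)\le\frac{t\,g(t/2)}{2\beta}\le\frac{G(t)}\beta<\frac1p,
$$
so $K_p>t/2$. By (4), $x_p\le4/(pt)=4g(t)/\sqrt{d_t}=o(v)$. Also $qG(t)\le2/\sqrt{d_t}\to0$, so $\Delta(v)/v\to0$ by Lemma 2(a).

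Lemma 2(c) now gives $\mathbb P(X\le Mx_p)\to0$ for each fixed $M$. Since $S\le\mathbb P(X\le Mx_p)+1/M$, we conclude that $S\to0$ and $\rho(p)\to\infty$. ∎

### 5.2 The largest possible gap

**Proposition 3.** *For every admissible $g$ and all small $p$,*
$$
\rho(p)\lesssim\sqrt{\frac{K_p}{\log K_p}}.
$$
*In particular, for fixed $g$, we have $\rho(p)=O\big(p^{-1/4}/\sqrt{\log(1/p)}\big)$ as $p\to0$.*

*Proof.* Write $K=K_p$, and choose units so that $x_p=1$. Then $1/K\le q\le4/K$. By Lemma 1(a), there is a constant $M\ge1$ with $\mathbb P(X\le M/q)\ge1/2$. Put $u=\sqrt{K\log K}$. We cover $[0,M/q]$ by three ranges and bound the probability of each in terms of $S$.

**Step 1: Small windows.** By the definition of $S$, we have $\mathbb P(X\le K^{1/3})\le K^{1/3}S$.

**Step 2: Intermediate windows.** Let $z_0=K^{1/4}$ and $y\ge K^{1/3}$. Let $F_*$ be the infimum of $F$ on $[z_0,by]$. A downcrossing of a level $z$ in this interval requires $z_0<X\le y$ and $z\ge bX$. Since $\Delta$ is nondecreasing,
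$$
F_*\log\frac{by}{z_0}\le\int_{z_0}^{by}\frac{F(z)}z\,dz\le\mathbb E\Big[\frac{\Delta(X)}{bX};\ z_0<X\le y\Big]\le\frac{\Delta(y)S}b.
$$
Thus $F_*\lesssim\Delta(y)S/\log K$.

For $z_0\le z\le z'$, an upcrossing of $z'$ either crosses $z$ too or starts above $z_0$. So (8) gives $F(z')\le F(z)+e^{-bz_0}$. It follows that
$$
\Delta(y)\,\mathbb P(y\le X\le2y)\le\int_{by}^{2y}F(z')\,dz'\le2y\,(F_*+e^{-bz_0}).
$$
By Lemma 2(a), $\Delta(y)\gtrsim y/K$. By Lemma 1(c), $S\gtrsim1/K$. Therefore
$$
\mathbb P(y\le X\le2y)\lesssim\frac{yS}{\log K}+Ke^{-bK^{1/4}}\lesssim\frac{yS}{\log K}.
$$
Summing over $y=2^iK^{1/3}\le u/b$, $i\ge0$, gives $\mathbb P(K^{1/3}\le X\le u/b)\lesssim uS/\log K$.

**Step 3: Large windows.** By (8), $\mathbb P(X'>X)\lesssim S$. For $0<x\le M/q$, Lemma 2(a) gives $\Delta(x)/x^2\gtrsim1/K$. Lemma 2(b) then yields $\mathbb P(u/b\le X\le M/q)\lesssim KS/u$.

Adding the three bounds gives $1\lesssim S\sqrt{K/\log K}$. The first claim follows from Lemma 1(c), and the second from $K_p=O(p^{-1/2})$. ∎

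We now show that this bound, including its logarithm, is attained. The idea is to place a steep stretch of $g$ just beyond the range used by the periodic orbit. A long loss-free interval then lifts the window far above $x_p$. From there, the window recovers most of each reduction within a few RTTs, so many losses are needed to bring it back down.

**Proposition 4.** *Let $m>1$, $\kappa>0$ and $g_0(t)=\kappa t^m$ for $t\ge0$. There are an admissible $g$, with $a=2$, and a sequence $p_n\to0$ with the following properties. Along $p_n$, the values of $W_{\rm det}$ for $g$ and for $g_0$ are asymptotically equal. For $g$,*
$$
\rho(p_n)\asymp\sqrt{\frac{K_{p_n}}{\log K_{p_n}}},\qquad
\mathbb E[W(p_n)]\asymp\frac{p_n^{-(2m+1)/(2m+2)}}{\sqrt{\log(1/p_n)}}.
$$
*The implied constants may depend on $m$, $\kappa$ and $\beta$.*

*Proof.*

**Construction of $g$.** For large $T$, put
$$
\ell=\frac T{2m},\qquad\delta=\log T,\qquad s=T+\ell(1-\delta^{-2}).
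$$
Define
$$
f_T(t)=\begin{cases}
g_0(t), & 0\le t\le T,\\[2pt]
g_0(T)\,\big(1-(t-T)/\ell\big)^{-1/2}, & T\le t\le s,\\[2pt]
g_0(T)\,\delta\,2^{\,t-s}, & s\le t\le s+\log_2T,
\end{cases}
$$
and continue $f_T$ along its tangent line after $s+\log_2T$.

On the second piece, $f_T'/f_T$ increases from $m/T$ to $m\delta^2/T<\log2$. Hence $f_T$ is convex, and $f_T(t+1)\le2f_T(t)$ for $t\ge2m$. Comparing logarithmic derivatives shows that $f_T\ge g_0$ on $[T,s+\log_2T]$. Since $m>1$, we have $f_T\le g_0$ for all sufficiently large arguments.

Choose large $T_1<T_2<\cdots$ such that $\log T_{n+1}>T_n$ and $f_{T_n}\le g_0$ on $[\log T_{n+1},\infty)$. Let $g=\max(g_0,\sup_nf_{T_n})$ on $[0,\infty)$, and extend it to an odd function. On bounded intervals this is a maximum of finitely many functions. So $g$ is admissible, with $a=2$ and $t_0=2m$. For $T=T_n$, we have $g=g_0$ on $[\log T,T]$ and $g=f_T$ on $[T,s+\log_2T]$.

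Define $p=p_n$ by $K_p=T$. Then
$$
\frac1p=\frac{Tg_0(T)}\beta-G(T)\sim\kappa\Big(\frac1\beta-\frac1{m+1}\Big)T^{m+1}.
$$
The period for $g_0$ satisfies the same relation with equality. This proves the claim about $W_{\rm det}$. By Lemma 1(c) and Proposition 3, it remains to show that $S\lesssim\sqrt{\delta/T}$.

Choose units so that $x_p=1$. Then $g(T)=\beta$ and $1/T\le q\le4/T$. Also,
$$
K(x)=\begin{cases}T+\ell(1-x^{-2}), & 1\le x\le\delta,\\ s+\log_2(x/\delta), & \delta\le x\le\delta T.\end{cases}
$$

**Bounded windows are rare.** Take $v=\sqrt{T\delta}$. For large $T$, we have $K(v)\le2T$ and
$$
G(K(v))\le T/2+2\ell+v/\log2\le3T.
$$
To bound $\Delta(v)$, split according to whether $K(v)-J\le s$. This gives
$$
\Delta(v)\le g(s)+qv\sum_{j\ge0}\beta v\,2^{-j}\le9\delta.
$$
By Lemma 2(c), for each fixed $M\ge1$ and all large $n$,
$$
\mathbb P(X\le M)\lesssim e^{20M}\sqrt{\delta/T}. \tag{12}
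$$

**The remaining windows.** Let $x\ge2$ and $r=\min(\sqrt x,\delta)$. Then $K(x)\ge T+\ell(1-r^{-2})$. By (7), the event $J\le\ell/x$ has probability at least $1-e^{-b/(2m)}$. On this event $K(x)-J\ge T+\ell(1-2r^{-2})$, and so $g(K(x)-J)\ge\beta r/\sqrt2$. Hence $\Delta(x)\gtrsim\min(\sqrt x,\delta)$.

Let $\omega(z)=1$ for $z\le1$, and $\omega(z)=1/(z\min(\sqrt z,\delta))$ for $z>1$. Define
$$
V(x)=\int_0^{\min(x,T)}\omega(z)\,dz.
$$
Then $0\le V\le1+2+(\log T)/\delta=4$. Since $\omega$ is nonincreasing, there is a constant $c_1>0$ such that, for $2\le x\le T$,
$$
\mathbb E_x[V(X')]-V(x)\le-\omega(x)\Delta(x)+4\,\mathbb P_x(X'>x)\le-\frac{c_1}x+4e^{-bx}.
$$
Fix $M\ge2$, independent of $n$, such that the right side is at most $-c_1/(2x)$ for all $x\ge M$. The drift of $V$ is at most $4$ on $[0,M]$ and at most $0$ on $[T,\infty)$. Its stationary mean is zero, so
$$
\frac{c_1}2\,\mathbb E[1/X;\ M<X\le T]\le4\,\mathbb P(X\le M).
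$$
Consequently $S\lesssim\mathbb P(X\le M)+1/T$, and (12) completes the proof. ∎

In this example, $\rho(p_n)=p_n^{-1/(2m+2)+o(1)}$. Taking $m$ close to $1$ shows that the exponent $1/4$ in Proposition 3 cannot be lowered.

### 5.3 Asymptotic approximation for rapidly growing functions

We call an admissible $g$ *regular* if it is differentiable on $(0,\infty)$, the rate $\alpha(t)=g'(t)/g(t)$ is nonincreasing there, and the local degree $D(t)=t\alpha(t)$ is nondecreasing. In the next result, we allow $g$ to vary with $p$, so that polynomials of growing degree are covered too.

**Proposition 5.** *Consider a sequence $p\to0$ and regular functions $g$, which may depend on $p$ but share the same $a$. Suppose that $K_p\ge t_0+1$ and $D(K_p)\to\infty$. Then*
$$
\rho(p)\sim\log D(K_p),
$$
*and for every $y\ge1$,*
$$
\mathbb P\Big(W(p)>\tfrac12\,y\,W_{\rm det}(p)\log D(K_p)\Big)\longrightarrow y^{-2}.
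$$

The scale comes from comparing two rare events. From a window $x$, a substantial decrease needs a very early loss, which has probability of order $qxK_p/D(K_p)$. A substantial increase needs about $2K_p$ loss-free RTTs, which has probability about $e^{-2qxK_p}$. The two balance when $2qxK_p$ is close to $\log D(K_p)$.

*Proof.* Write $K=K_p$, $\alpha=\alpha(K)$, $D=\alpha K$ and $L=\log D$. By (2), $\alpha\le\log g(K)-\log g(K-1)\le\log a$. In particular, $K\to\infty$.

It suffices to prove the result along a further subsequence of any given subsequence. We may therefore assume that $\alpha\to\alpha_0\ge0$, and we pass to subsequences freely below.

Measure windows in units of $L/(2qK)$, which is asymptotic to $\frac12LW_{\rm det}(p)$. In these units,
$$
q=\frac L{2K},\qquad h:=\frac q\alpha=\frac L{2D}\to0,\qquad\frac2L\le x_p\le\frac8L.
$$
In particular, $q=\alpha h\to0$. We must show that $\mathbb E[W(p)]\to2$, and that $W(p)$ converges in distribution to the law with density $2x^{-3}$ on $(1,\infty)$.

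By regularity, $\alpha(t)/\alpha$ lies between $1$ and $K/t$. Put $\varepsilon=D^{-1/2}$ and $r=(1-\varepsilon)K$. Then
$$
g(r)\le g(K)e^{-\sqrt D}=o(h),\qquad g((1+\varepsilon)K)\ge g(K)e^{\sqrt D/2}\to\infty. \tag{13}
$$
Hence $K(x)\sim K$ uniformly on compact subsets of $(0,\infty)$. On bounded sets, we eventually have $K(x)\le(1+\varepsilon)K$, and therefore
$$
0\le x-w_j\le xe^{-\alpha j/2}\qquad(0\le j\le K(x)). \tag{14}
$$

**Step 1: Downcrossings.** Let $u(s)=1-\beta e^{-s}$. If $\alpha_0=0$, let $\sigma$ be Lebesgue measure on $[0,\infty)$. Otherwise, let $\sigma$ put mass $\alpha_0$ at each of $0,\alpha_0,2\alpha_0,\dots$. For a continuous $\chi\ge0$ with compact support in $(0,\infty)$, define
$$
\Lambda\chi(x)=x\int u(s)\int_{xu(s)}^x\chi(z)\,dz\,\sigma(ds).
$$
This function is also continuous with compact support in $(0,\infty)$. We claim that, uniformly in $x$,
$$
\frac1h\,\mathbb E_x\int_{\min(X',x)}^x\chi=\alpha\sum_{j\le K(x)}\frac{\mathbb P_x(J=j)}q\int_{w_j}^x\chi\longrightarrow\Lambda\chi(x).
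$$

All these expressions vanish outside a fixed compact subset of $(0,\infty)$, so let $x$ lie in this set. Fix $s_0$ that is not an atom of $\sigma$. If $\alpha j\le s_0$, then $j=o(K)$, so $\alpha(t)\sim\alpha$ on $[K(x)-j,K(x)]$. This gives $w_j=xu(\alpha j)+o(1)$. Also $q(j+1)\to0$, so $\mathbb P_x(J=j)\sim qw_j$.

These terms therefore converge to the part of the integral over $[0,s_0]$. They form a Riemann sum if $\alpha_0=0$, and they converge term by term otherwise. By (14) and the bound $\mathbb P_x(J=j)\le qx$, the other terms contribute $O(e^{-s_0/2})$. Letting $s_0\to\infty$ proves the claim. Averaging over $X$, we obtain
$$
\frac1h\int\chi F=\mathbb E[\Lambda\chi(X)]+o(1). \tag{15}
$$

**Step 2: Upcrossings.** Call a cycle *long* if $J>K(X)+r$, and let $B=\mathbb P(\text{long})$. In any other cycle, $X'-X\le g(r)=o(h)$. We have
$$
\mathbb P_x(\text{long})=\exp\Big(-q\sum_{j\le K(x)+r}w_j\Big).
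$$
For bounded $x$, the sum is at most $(2K+1)(x+g(r))$. So $\mathbb P_x(\text{long})\ge D^{-x-o(1)}$, uniformly on bounded sets.

By (14), the sum is at least $x(K(x)+r)-x(1+2/\alpha)$. So $\mathbb P_x(\text{long})\le D^{-x+o(1)}$, uniformly on compact subsets of $(0,\infty)$. For $x\ge4/b$, (8) gives $\mathbb P_x(X'>x)\le D^{-2}$. Thus, for every $\eta>0$,
$$
\mathbb P(\text{long},\,X\ge1+\eta)=o(h),\qquad\mathbb P(X'>X\ge4/b)=o(h). \tag{16}
$$

Now fix $M$. By (13), at most $2\varepsilon K+1$ indices $j>K(x)+r$ have $w_j\le M$. Each of these RTTs has conditional loss probability at most $qM$. Hence
$$
\mathbb P(\text{long},\,X'\le M)\le M(\varepsilon L+q)B=o(B).
$$
Counting upcrossings now gives
$$
\int\chi F=\mathbb E\Big[\int_X^\infty\chi;\ \text{long}\Big]+o(h)+o(B).
$$
The expectation on the right is at most $B\int\chi$. By (16), it equals $B\int\chi+o(h)$ if $\chi$ is supported in $(1,\infty)$.

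Comparing with (15) for one such nonzero $\chi$ shows that $B=O(h)$. We may therefore assume that $B/h\to\gamma<\infty$. Then
$$
\limsup\mathbb E[\Lambda\chi(X)]\le\gamma\int\chi,\qquad
\mathbb E[\Lambda\chi(X)]\to\gamma\int\chi\ \text{ if }\operatorname{supp}\chi\subset(1,\infty). \tag{17}
$$
The lower bound on $\mathbb P_x(\text{long})$ also gives, for $0<\eta<1$,
$$
\mathbb P(X\le1-\eta)\le D^{1-\eta+o(1)}B\le D^{-\eta+o(1)}. \tag{18}
$$

**Step 3: Tightness.** Since $\alpha(t)\le2\alpha$ for $t\ge K/2$,
$$
g(t-i)\ge e^{-2\alpha i}g(t)\qquad(t\ge K,\ 0\le i\le K/2). \tag{19}
$$
Eventually $x_p\le1$ and $\lceil1/\alpha\rceil\le K/2$. Applying (7) and (19) to the event $J\le1/\alpha$, we get
$$
\Delta(x)\gtrsim x\min(1,hx)\qquad(x\ge1). \tag{20}
$$

Next let $t=J-K(X)$, so that $X'-X=g(t)$. If $t\le K$, then $g(t)\le1$. If $t>K$, then (19) gives
$$
\theta>\sum_{i=1}^{\lceil1/\alpha\rceil}w_{J-i}\ge\sum_{i=1}^{\lceil1/\alpha\rceil}g(t-i)\gtrsim\frac{g(t)}\alpha.
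$$
In both cases $(X'-X)^+\lesssim1+\alpha\theta$, which has $L^2$ norm $O(1/h)$. By the Cauchy–Schwarz inequality,
$$
\mathbb E[\Delta(X)]=\mathbb E[(X'-X)^+]\le g(r)+O(\sqrt B/h)=O(h^{-1/2}).
$$
By (20), $x\lesssim h^{-3/4}+h^{-1/4}\Delta(x)$ for all $x$. Therefore
$$
\mathbb E[hX]=O(h^{1/4})\to0. \tag{21}
$$

Finally, let $M>1+4/b$. By (16), $\mathbb P(X'>\max(X,M))\le B+o(h)$. Lemma 2(b) and (20) then give
$$
\mathbb P(M/b\le X\le1/h)\lesssim\frac{\gamma+o(1)}M.
$$
Together with (21), this shows that the laws of $X$ are tight. We may assume that they converge to a probability measure $\pi$. By (18), $\pi$ is supported on $[1,\infty)$.

**Step 4: The limit at loss epochs.** Let $\nu$ be the image of the measure $u(s)\sigma(ds)$ under the map $s\mapsto-\log u(s)$. It is carried by $(0,-\log b]$ and has finite first moment and infinite total mass. Put $N(t)=\nu([t,\infty))$. By Fubini's theorem, $\int\Lambda\chi\,d\pi=\int\chi H$, where
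$$
H(z)=\int_{(z,\infty)}x\,N(\log(x/z))\,\pi(dx).
$$
By (17), $H\le\gamma$ almost everywhere on $(0,1)$, and $H=\gamma$ almost everywhere on $(1,\infty)$.

Since $N(t)\to\infty$ as $t\downarrow0$, the first fact rules out an atom of $\pi$ at $1$. By the second fact, Lemma 3 in the Appendix applies to the image of $x\,\pi(dx)$ under the logarithm. This image is thus a multiple of Lebesgue measure on $(0,\infty)$. Hence $\pi(dx)=x^{-2}dx$ on $(1,\infty)$.

**Step 5: Time averages.** Let $f$ be bounded and Lipschitz, and let $x$ lie in a compact subset of $(0,\infty)$. Fix $s_0>0$. Since $s_0/q=o(K)$, (14) gives
$$
q\sum_{j\le s_0/q}|x-w_j|\le x(q+2h)\to0.
$$
So $\mathbb P_x(J\ge j)=e^{-qxj+o(1)}$ for $j\le s_0/q$. For larger $j$, we use (7). Letting $s_0\to\infty$, we find that, uniformly in such $x$,
$$
q\,\mathbb E_x\sum_{j=0}^Jf(w_j)=q\sum_{j\ge0}\mathbb P_x(J\ge j)f(w_j)\longrightarrow\frac{f(x)}x.
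$$
By (10), the left side is uniformly bounded on $x\ge1/2$ and is $O(L)$ on $x<1/2$. By (18), $L\,\mathbb P(X<1/2)\to0$. Therefore
$$
q\,\mathbb E\sum_{j=0}^Jf(w_j)\longrightarrow\int_1^\infty f(x)\,x^{-3}\,dx.
$$
Taking $f=1$ gives $q\,\mathbb E[J+1]\to1/2$. The limit law of $W(p)$ now follows from (5).

By (21), $\mathbb E[qX]\to0$. So (9) gives $q\,\mathbb E\sum_{j\le J}w_j\to1$, and hence $\mathbb E[W(p)]\to2$. ∎

The limit law has infinite variance. Under the assumptions of Proposition 5, the coefficient of variation of $W(p)$ therefore tends to infinity. In contrast, the deterministic periodic orbit stays within $[bx_p,x_p]$.

## 6 Results for Particular Growth Functions

**Corollary 1.** *Fix $\beta\in(0,1)$.*

*(a) For the uncapped BIC function $g(t)=2^t-1$, as $p\to0$,*
$$
W_{\rm det}(p)\sim\frac1{p\log_2(1/p)},\qquad
\mathbb E[W(p)]\sim\frac{\log\log(1/p)}{p\log_2(1/p)}.
$$

*(b) For $g(t)=\kappa t^m$ on $t\ge0$, both $\liminf_{p\to0}\rho(p)$ and $\limsup_{p\to0}\rho(p)$ equal $(1+o(1))\log m$ as $m\to\infty$.*

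*(c) For any $C,R>0$, there are an admissible $g$ and a sequence $p\to0$ along which*
$$
W_{\rm det}(p)\sim\Big(\frac{C(4-\beta)}{4\beta}\Big)^{1/4}\Big(\frac Rp\Big)^{3/4},\qquad
\mathbb E[W(p)]=\Theta\Big(\frac{p^{-7/8}}{\sqrt{\log(1/p)}}\Big).
$$

*Proof.* (a) This $g$ is admissible with $a=3$ and $t_0=1$. It is regular, since $\alpha(t)=(\log2)/(1-2^{-t})$ decreases and $t\alpha(t)$ increases. By (4), $K_p\sim\log_2(1/p)$. So $D(K_p)\sim\log(1/p)$, and Proposition 5 applies.

(b) These functions are regular, with $a=e$, $t_0=m$ and $D(t)=m$. By Proposition 2, the lower and upper limits are finite. For each $m$, choose $p_m\le1/m$ such that $K_{p_m}\ge m+1$ and $\rho(p_m)$ is within $1$ of the limit in question. Now apply Proposition 5 as $m\to\infty$.

(c) Take $m=3$ and $\kappa=CR^3$ in Proposition 4. ∎

Table 1 places these results beside the estimate for CUBIC in [12].

**Table 1.** Ratio of the mean windows under random and deterministic losses.

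| Growth function | Order of $W_{\rm det}(p)$ | $\rho(p)$ as $p\to0$ |
|---|---|---|
| CUBIC | $p^{-3/4}$ | bounded; about $1.23$ for $\beta=0.3$, by simulation in [12] |
| $\kappa t^m$ | $p^{-m/(m+1)}$ | $(1+o(1))\log m$ for large $m$ |
| $2^t-1$ | $1/(p\log(1/p))$ | $(1+o(1))\log\log(1/p)$ |
| Corollary 1(c), along its sequence | $p^{-3/4}$ | $\Theta\big(p^{-1/8}/\sqrt{\log(1/p)}\big)$ |

Our entries are asymptotic, and we make no claim about their numerical accuracy at practical drop rates. Deployed BIC caps its increment per RTT, so the third row describes only the uncapped rule.

## 7 Conclusion

We have found how far the scaling method of [12] extends within the class of admissible growth functions, for a single connection with constant RTT. The deterministic model always settles into a periodic orbit. However, it gives the right order of throughput under independent losses exactly when the growth function is doubling. Otherwise it underestimates the throughput by an unbounded factor along some sequence of drop rates. This factor is at most of order $\sqrt{K_p/\log K_p}$, and that order is attained. For regular superpolynomial growth, the correction is the logarithm of the local degree, and the window has a Pareto limit law.

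Our lower bound on $\rho(p)$ is only a positive constant. We do not know whether $\liminf_{p\to0}\rho(p)\ge1$ for every admissible $g$ and every $\beta$.

## Appendix

The following lemma is a half-line form of the Choquet–Deny theorem. It is not new, and we include the standard argument (compare [14, Section XI.9]) for completeness.

**Lemma 3.** *Let $\nu$ be a measure on a bounded interval $(0,\lambda]$ with finite first moment and infinite total mass, and let $N(t)=\nu([t,\infty))$. Let $\mu$ be a measure on $(0,\infty)$ such that*
$$
\int_{(\xi,\infty)}N(t-\xi)\,\mu(dt)=\gamma<\infty\qquad\text{for almost every }\xi>0.
$$
*Then $\mu$ is a multiple of Lebesgue measure.*

*Proof.* Choose $t_1>0$ with $N(t_1)>0$. Then $\mu((\xi,\xi+t_1])\le\gamma/N(t_1)$ for almost every $\xi$. So $\mu$ gives uniformly bounded mass to intervals of unit length.

Let $\zeta$ be smooth with compact support in $(0,\infty)$, and put $k(\xi)=\int\zeta(t-\xi)\,\mu(dt)$ for $\xi\ge0$. The function $k$ and its derivative are bounded. By Fubini's theorem,
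$$
\int_0^\infty N(s)\,k(\xi+s)\,ds=\gamma\int\zeta.
$$
Differentiating in $\xi$ and using Fubini's theorem again gives
$$
\int\big(k(\xi+t)-k(\xi)\big)\,\nu(dt)=0\qquad(\xi\ge0). \tag{22}
$$

Fix $t_*>0$ in the support of $\nu$, and let $d(\xi)=k(\xi+t_*)-k(\xi)$. This function is bounded and Lipschitz, and it satisfies (22). Choose $\xi_n$ with $d(\xi_n)\to\sup d$. By the Arzelà–Ascoli theorem, a subsequence of the translates $d(\xi_n+\cdot)$ converges locally uniformly to a function $\bar d$. By dominated convergence, $\bar d$ satisfies (22).

The function $\bar d$ attains its maximum, $\sup d$, at $0$. So (22) and continuity give $\bar d(t_*)=\sup d$. By induction, $\bar d(it_*)=\sup d$ for every integer $i\ge0$. Each sum $\sum_{i<n}\bar d(it_*)$ is a limit of telescoping sums, so it is at most $2\sup|k|$. Hence $\sup d\le0$. The same argument for $-k$ shows that $d=0$.

The support of $\nu$ contains arbitrarily small positive points. Thus $k$ has arbitrarily small periods and is constant. In particular, $\int\zeta'\,d\mu=-k'(0)=0$ for every $\zeta$, which proves the lemma. ∎
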